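# Floor-Free Domain Certificates for Multi-Domain Retrieval: The Optimal Slack for Every Router

Claude

*Autonomous unpublished manuscript*

## Abstract

A retrieval system that sets one filtering threshold per *inferred* domain must keep wrong-domain results within budget on every *true* domain. The certificate of Manoharan (2026) charges the full misrouting rate for this, however much calibration data is available. We determine the slack that is actually needed. We give a certificate that holds for all threshold policies at once and needs no sample split. It replaces the misrouting and impurity terms by a penalty computed from the confusion counts, which vanishes with the sample size for every router. One linear program then meets every budget with high probability and competes in utility with the best policy for slightly reduced budgets. A matching lower bound shows that the reduction is optimal up to absolute constants for each individual confusion matrix, with heterogeneous budgets and sample sizes and no logarithmic gap. The results cover monotone losses and the raw, non-monotone contamination rate.

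## 1 Introduction

A retriever that indexes several domains can answer a query with documents from the wrong one. The fraction of such documents in the returned list is the *contamination rate*. It varies widely between domains, so one wants a separate budget $\alpha_c$ for each domain $c$. The domain of an incoming query is unknown, and the filter can use only a router's guess.

Manoharan's C3R [1] calibrates a threshold within each inferred domain at a level $a_c$. Its main theorem transfers the guarantee to the true domain. For losses in $[0,1]$, with probability $1-\gamma$ and for all $c$,

$$
\mathbb E[\mathrm{CSCR@}K(q)\mid y(q)=c]\;\le\;(1-\bar\rho_c)\frac{a_c}{1-\bar\pi_c}+\bar\rho_c . \tag{1}
$$

Here $\bar\rho_c$ and $\bar\pi_c$ bound the misrouting rate and the impurity of the inferred group. No budget below $\bar\rho_c$ can be certified. On the SciFact domain of [1], this floor is $0.23$ and the target is $0.05$.

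Removing the floor is not hard in itself. Calibration queries are labeled, so Learn-then-Test [3] can test threshold vectors directly on the true domains. But each threshold affects several domains, and there are exponentially many vectors to choose from. The question is how much of the budget must be given up to choose well, and how this depends on the router.

**Contributions.** We answer this question up to absolute constants.

1. **A floor-free certificate (Section 4, Theorem 1).** It is fully empirical and uniform over policies. For monotone losses it does not depend on the size of the threshold grid.
2. **A lower bound for every router (Section 4, Theorem 2).** It applies to all calibration procedures, including those that know the confusion matrix.
3. **A control layer that attains the lower bound (Section 5, Theorem 3).** It needs to know neither the confusion matrix nor the attainable slack.
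4. **The sample complexity in terms of the misrouting rate (Section 6, Corollary 4).**

**Results preview.** Let $Q_{cg}$ be the probability that a domain-$c$ query takes route $g$, and let $n_c$ be the number of calibration queries from domain $c$. For monotone losses, a procedure can respect the budgets $\alpha_c$ and match the best policy for budgets $(1-\varepsilon_c)\alpha_c$ if and only if, up to absolute constants,

$$
\varepsilon_c\alpha_c\;\gtrsim\;\sum_g\min\Big\{Q_{cg},\ \sqrt{\frac{Q_{cg}}{n_c}},\ \frac1{\varepsilon_cn_c}\Big\}+\frac{\ln(1/\gamma_c)}{\varepsilon_cn_c}\qquad\text{for all }c,
$$

for some allocation $\sum_c\gamma_c\le\gamma$. Misrouted mass is therefore charged in full only on routes too rare to appear reliably in the sample. A router that is often wrong, but confuses each domain with only a few others, needs the same order of data as a perfect one.

The results are theoretical. The constants in the upper and lower bounds are far apart, and we report no experiments.

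## 2 Related Work

**Latent groups and proxies.** The problem and the policy class come from [1]. When true group labels cannot be linked to outcomes, group-level quantities are only partially identified [11], and guarantees carry a proxy-error term [10]. In [1], as here, each calibration query has both a label and a loss. Hou and Zhang [9] give finite-sample fairness guarantees for group-blind classifiers. For a binary attribute, their excess risk is minimax optimal up to logarithms. Their results do not concern a fixed router's confusion matrix.

**Risk control with several parameters.** Risk-controlling prediction sets [2] handle one monotone parameter. Learn-then-Test [3] and Pareto testing [4] give valid selection with several parameters and risks, and Theorem 2 applies to both. Guarantees in expectation are available for sequences of filters [8] and for non-monotone losses [5, 6]. Aldirawi and Guo [7] give exact group-conditional control in expectation, including for label-dependent groups, together with limits for small groups. Our guarantees hold with high probability and are paired with the optimal guarantee on utility.

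**Bounds from cell counts.** The first two branches of our penalty resemble the total-variation rate for discrete distributions of Berend and Kontorovich [12]. Cohen, Kontorovich and Wolfer [13] give an empirical version of that rate. The third branch comes from localizing to small risks, in the spirit of [14]. Our upper bound uses the martingale in Reeve's proof of the Dvoretzky–Kiefer–Wolfowitz inequality [15], negative association [16], and self-bounding concentration [17]. The lower bound uses Assouad-type and chi-square mixture arguments [18].

**Positioning.** These tools are known, as is the possibility of valid selection without a floor. To our knowledge, the certificate below and the characterization of attainable slack for each confusion matrix are new.

## 3 Problem Setup

**Domains and contamination.** A query $q$ has a true domain $y(q)\in\{1,\dots,C\}$, with $C\ge2$. A frozen router $\hat g$ assigns it one of $G$ *routes*. In [1] the routes are the $C$ inferred domains and one bucket for ambiguous queries, but any finite partition is allowed here. The confusion matrix is $Q_{cg}=\mathbb P(\hat g(q)=g\mid y(q)=c)$.

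Thresholds are indexed by $t\in\{0,\dots,m\}$, with $m\ge2$, and $t=0$ returns nothing. Serving $q$ at threshold $t$ incurs a loss $\ell_q(t)$. The main example is $\mathrm{CSCR@}K$, the wrong-domain fraction of the served top-$K$ list.

**The label-free constraint.** A *policy* $\mu$ assigns each route a distribution $\mu_g$ on thresholds. The threshold vectors of [1] are the deterministic policies. The risk on domain $c$ is

$$
R_c(\mu)=\mathbb E\Big[\sum_t\mu_{\hat g(q)}(t)\,\ell_q(t)\ \Big|\ y(q)=c\Big].
$$

**Utility.** A utility is a function $U(\mu)=\sum_{g,t}\mu_g(t)u_g(t)$ with $u_g(t)\ge0$ and $u_g(0)=0$. Expected recall and expected list length have this form. For budgets $\boldsymbol\alpha=(\alpha_c)$ and relative slacks $\boldsymbol\varepsilon=(\varepsilon_c)$, put

$$
\mathrm{OPT}(\boldsymbol\alpha)=\max\{U(\mu):R_c(\mu)\le\alpha_c\ \text{for all }c\},\qquad \boldsymbol\alpha^{\varepsilon}=\big((1-\varepsilon_c)\alpha_c\big)_c .
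$$

Abstaining with a fixed probability scales all risks and the utility by the same factor. Hence

$$
\mathrm{OPT}(\boldsymbol\alpha^\varepsilon)\ge(1-\max_c\varepsilon_c)\,\mathrm{OPT}(\boldsymbol\alpha). \tag{2}
$$

## 4 One-Sample Latent-Group Risk Control

**The calibration sample.** Each calibration query reveals its domain, route and loss curve. Let $N_{cg}$ count the domain-$c$ queries on route $g$. Let $\hat R_c(\mu)$ be the empirical risk over all $n_c$ queries of domain $c$.

**Assumption 1 (Sampling).** Given the sizes $n_c\ge1$, the calibration queries are independent, and those of domain $c$ follow the law of $q$ given $y(q)=c$. The router is trained on independent data.

This covers the i.i.d. sampling used in [1], as well as sampling stratified by domain. All probabilities are conditional on the sizes $n_c$.

**Assumption 2 (Bounded loss).** $\ell_q(t)\in[0,1]$ and $\ell_q(0)=0$.

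We treat two classes of losses:

- In the *monotone class*, every $\ell_q$ is nondecreasing, and we set $h=\ln4$. This includes the running-maximum envelope used in [1].
- In the *general class*, there is no further restriction, and we set $h=\ln(4m)$. This includes the raw contamination rate.

For $0<\lambda\le1/2$, define the *routing penalty* and its empirical version by

$$
\psi_\lambda(x)=\min\Big\{x,\ \sqrt{2hx},\ \frac h{2\lambda}\Big\},\qquad
\omega_c(\lambda)=\frac1{n_c}\sum_g\psi_\lambda(n_cQ_{cg}),\qquad
\hat\omega_c(\lambda)=\frac1{n_c}\sum_g\psi_\lambda(N_{cg}).
$$

**Theorem 1 (Floor-free per-domain certificate).** *Fix $\lambda_c\in(0,1/2]$ and $\delta_c>0$ with $\sum_c\delta_c\le\gamma<1$. Under Assumptions 1 and 2, with probability at least $1-\gamma$, simultaneously for every domain $c$ and every policy $\mu$,*

$$
R_c(\mu)\;\le\;\frac1{1-\lambda_c}\left[\hat R_c(\mu)+2\hat\omega_c(\lambda_c)+\Big(5+\frac1{\lambda_c}\Big)\frac{\ln(1/\delta_c)}{n_c}\right]. \tag{3}
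$$

*The statement for domain $c$ alone fails with probability at most $\delta_c$.*

**Intuition.** The risk of a domain is a sum over routes, and choosing thresholds from the data can overfit each term. On a route that receives about $x$ queries, the overfit is at most $x$, and also at most of order $\sqrt{hx}$. Once a relative error $\lambda$ is allowed, it is of order at most $h/\lambda$ however busy the route is. The route counts are negatively associated, so the confidence term is paid once per domain. The proof is in Appendix A.

**Why the slack cannot be reduced.** Say that $\boldsymbol\varepsilon$ satisfies the *slack condition with constant $\kappa$*, for an allocation $\gamma_c>0$ with $\sum_c\gamma_c\le\gamma$, if

$$
\varepsilon_c\alpha_c\;\ge\;\kappa\left(\omega_c(\varepsilon_c)+\frac{\ln(1/\gamma_c)}{\varepsilon_cn_c}\right)\qquad\text{for every }c. \tag{4}
$$

**Theorem 2 (Lower bound for every router).** *Fix either loss class, any confusion matrix $Q$ and any sizes $n_c$. Let $\alpha_c\in(0,1/2]$, $\varepsilon_c\in(0,1/8]$ and $\gamma\in(0,1/10]$. Consider a possibly randomized procedure that knows these quantities and the utility. Suppose that, for every query law in the class with confusion matrix $Q$ and for every utility, its output $\hat\mu$ satisfies:*

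1. *with probability at least $1-\gamma$, $R_c(\hat\mu)\le\alpha_c$ for all $c$;*
2. *with probability at least $9/10$, $U(\hat\mu)\ge(1-\min_c\varepsilon_c)\,\mathrm{OPT}(\boldsymbol\alpha^\varepsilon)$.*

*Then (4) holds with $\kappa=10^{-6}$ for some allocation.*

The proof is in Appendix B. Theorem 3 gives the converse with $\kappa=256$, even without the factor $1-\min_c\varepsilon_c$. So both the routing penalty and the Bonferroni allocation over domains are necessary up to constants.

**Budget-rescaling corollary.** Fix an allocation $(\gamma_c)$. Put $L_c=\ln(1/\gamma_c)$ and $\lambda_{cj}=2^j\sqrt{L_c/(n_c\alpha_c)}$ for integers $j\ge0$. Define the empirical budget

$$
\hat\alpha_c=\max_{j:\ \lambda_{cj}\le1/2}\left\{(1-\lambda_{cj})\alpha_c-2\hat\omega_c(\lambda_{cj})-\Big(5+\frac1{\lambda_{cj}}\Big)\frac{L_c+(j+1)\ln2}{n_c}\right\}, \tag{5}
$$

with $\max\emptyset=-\infty$. Apply Theorem 1 to each pair $(c,j)$ at level $2^{-j-1}\gamma_c$ and take a union bound. With probability at least $1-\gamma$, for all $c$ and $\mu$,

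$$
\hat R_c(\mu)\le\hat\alpha_c\quad\Longrightarrow\quad R_c(\mu)\le\alpha_c. \tag{6}
$$

## 5 The Control Layer

The retrieval stack, router and demotion score of [1] can be kept as they are. Only the choice of thresholds changes.

> **Algorithm 1: calibration and serving**
>
> *Calibrate.* Compute $\hat\alpha_c$ from (5). If some $\hat\alpha_c<0$, let $\hat\mu$ abstain on every route. Otherwise let $\hat\mu$ maximize $U(\mu)$ subject to $\hat R_c(\mu)\le\hat\alpha_c$ for all $c$.
>
> *Serve.* Given $q$, draw $t\sim\hat\mu_{\hat g(q)}$ and return the list filtered at threshold $t$.

Calibration is a linear program in $G(m+1)$ variables.

**Theorem 3 (Validity and optimal slack).** *Let $\gamma\le1/2$ and $\alpha_c\in(0,1]$, and let Assumptions 1 and 2 hold.*

*(a) With probability at least $1-\gamma$, $R_c(\hat\mu)\le\alpha_c$ for all $c$.*

*(b) Suppose $\boldsymbol\varepsilon\in(0,1/2]^C$ satisfies (4) with $\kappa=256$ for the allocation used in (5). Then $U(\hat\mu)\ge\mathrm{OPT}(\boldsymbol\alpha^\varepsilon)$ with probability at least $1-\gamma$.*

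*Proof.* Part (a) follows from (6), since abstention has zero risk.

For (b), fix $\mu^*$ attaining $\mathrm{OPT}(\boldsymbol\alpha^\varepsilon)$. It suffices to show, for each $c$, that $\hat R_c(\mu^*)\le\hat\alpha_c$ with probability at least $1-\gamma_c$. Drop the index $c$.

By (4), $\lambda_0\le\varepsilon/16$. So some $\lambda=\lambda_j$ lies in $(\varepsilon/8,\varepsilon/4]$, and then $\omega(\lambda)\le8\omega(\varepsilon)$. By Lemma 3 in Appendix A and Markov's inequality, except with probability $e^{-2L}$,

$$
\hat\omega(\lambda)\le2\omega(\lambda)+2L/n\le16\omega(\varepsilon)+2L/n .
$$

For $0<\theta\le1$, bounded losses give $\ln\mathbb E e^{\theta n\hat R(\mu^*)}\le n(\theta+\theta^2)R(\mu^*)$. Take $\theta=\varepsilon/4$. Except with probability $e^{-2L}$,

$$
\hat R(\mu^*)\le(1+\varepsilon/4)(1-\varepsilon)\alpha+\frac{8L}{\varepsilon n}\le(1-3\varepsilon/4)\alpha+\frac{8L}{\varepsilon n}.
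$$

The two failure probabilities sum to $2\gamma_c^2\le\gamma_c$.

Since $\lambda\le1/4$ and $L\ge\ln2$, the last term subtracted in (5) is at most

$$
\frac9{4\lambda}\cdot\frac{2^{j+1}L}{n}=\frac92\lambda_0\alpha\le\frac9{32}\varepsilon\alpha .
$$

Combining these bounds and using (4),

$$
\hat\alpha-\hat R(\mu^*)\ge\frac7{32}\varepsilon\alpha-32\omega(\varepsilon)-\frac{12L}{\varepsilon n}\ge\frac7{32}\varepsilon\alpha-\frac18\varepsilon\alpha>0.\qquad\blacksquare
$$

**Deterministic thresholds and estimated utility.** The proof shows only that a fixed comparator is feasible, which allows two variants. Restricting the optimization to deterministic policies gives the same guarantee against deterministic comparators, through an integer program. Replacing $U$ by an estimate $\hat U$, even one computed from the same sample, preserves (a) and costs at most $2\sup_\mu|\hat U(\mu)-U(\mu)|$ in (b).

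## 6 Comparisons

**Setup.** We use the setting of [1]: $G=C+1$, monotone losses, and misrouting rates $\rho_c=1-Q_{cc}$. Concavity of $\psi_\lambda$ gives

$$
\omega_c(\lambda)\le\frac h{2\lambda n_c}+\min\Big\{\rho_c,\ \sqrt{\frac{2h\rho_cC}{n_c}},\ \frac{hC}{2\lambda n_c}\Big\}. \tag{7}
$$

When the errors are spread evenly over the other $C$ routes, those routes contribute exactly the minimum in (7).

For the rest of this section, all domains have budget $\alpha\le1/2$ and $n$ queries, and $\varepsilon\le1/8$ and $\gamma\le1/10$.

**The cost of misrouting.** Let $n^*(\rho)$ be the least $n$ for which some procedure has the following guarantee whenever all $\rho_c\le\rho$. It respects all budgets with probability at least $1-\gamma$, and it achieves utility at least $(1-\varepsilon)\mathrm{OPT}(\boldsymbol\alpha)$ with probability at least $1-\gamma$.

**Corollary 4 (Sample complexity).** *For $\rho\in[0,1]$, up to absolute constants,*

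$$
n^*(\rho)\asymp
\begin{cases}
\dfrac{\ln(C/\gamma)}{\alpha\varepsilon^2}, & \rho\le\varepsilon\alpha/512,\\[3mm]
\dfrac{\ln(C/\gamma)+C\min\{1,\rho/\alpha\}}{\alpha\varepsilon^2}, & \rho>10^6\varepsilon\alpha .
\end{cases}
$$

*The second expression is an upper bound for every $\rho$.*

*Proof.* For the upper bounds, apply Theorem 3 with $\gamma_c=\gamma/C$, together with (2) and (7). Use the first branch of the minimum in the first case, and the better of the other two in the second.

For the lower bounds, apply Theorem 2 to the router with evenly spread errors. Some $\gamma_c$ is at most $\gamma/C$, which gives the logarithmic term. Also, the minimum in (7) at $\lambda=\varepsilon$ is at most $10^6\varepsilon\alpha$. If $\rho$ exceeds this value, one of the other branches does not. Hence $n\gtrsim C\rho/(\alpha\varepsilon)^2$ or $n\gtrsim C/(\alpha\varepsilon^2)$. $\blacksquare$

So misrouting is free, up to constants, until its rate reaches the order of the allowed slack $\varepsilon\alpha$. An extra cost of order $C/(\alpha\varepsilon)$ then appears. It grows linearly in $\rho$ and saturates at $\rho=\alpha$.

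**Against the transfer certificate.** Take two equally likely domains, each sent to the other's route with probability $\rho<\alpha$. Let correctly routed queries have loss and utility $t/m$, and let misrouted queries have neither. Then the impurity is $\rho$ and $\mathrm{OPT}(\boldsymbol\alpha)=\alpha$.

Even with exact error rates, (1) forces $a_c\le\alpha-\rho$. It therefore retains at most a fraction $1-\rho/\alpha$ of the optimum at any sample size. Algorithm 1 retains a fraction $1-\varepsilon$ from $O(\ln(1/\gamma)/(\alpha\varepsilon^2))$ queries.

On small samples, (3) can be numerically larger than (1), but the two can be combined without weakening (1). The allocation in [1] has $3C+1$ shares, and the share for the ambiguous bucket is not used in proving (1). Spend that share on Theorem 1, which covers the thresholds C3R selects because it is uniform in $\mu$. The minimum of (1) and (3) then holds with probability $1-\gamma$. It is never worse than (1), and it converges to the true risk of the calibrated loss when $\lambda_c\to0$ and $\lambda_cn_c\to\infty$.

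**Against generic floor-free methods.** Learn-then-Test with Bonferroni correction on the full grid tests each vector at level $\delta=\gamma/(m+1)^G$. Accepting a given vector with $\mathrm{Bernoulli}((1-\varepsilon)\alpha)$ losses with probability $9/10$ then requires $52n\alpha\varepsilon^2\ge\ln(0.81/\delta)$, by the argument for (10) below. An additive penalty $\sum_g\sqrt{Q_{cg}/n}$, as in [13], adapts to the router but not to the budget.

If each domain is spread evenly over $G_0$ routes, the sample sizes for slack $\varepsilon\alpha$ are as follows.

| Method | Order of queries per domain |
|---|---|
| Transfer bound (1) | No sample size suffices in general if $\rho>\varepsilon\alpha$ |
| Bonferroni on the grid | $(C\ln m+\ln(1/\gamma))/(\alpha\varepsilon^2)$ |
| Additive count penalty | $(G_0+\ln(C/\gamma))/(\alpha^2\varepsilon^2)$ |
| Algorithm 1 | $(G_0+\ln(C/\gamma))/(\alpha\varepsilon^2)$ |

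## 7 Conclusion

The statistical cost of serving by inferred domain is the routing penalty $\omega_c$. It can be estimated from confusion counts, it vanishes with more data for every router, and no procedure can pay less by more than a constant factor.

**Scope and limitations.** Optimality is for each fixed confusion matrix, in the worst case over losses and utilities. Particular losses may be easier. The benchmark is the best policy that uses the given router, so a better router can still raise $\mathrm{OPT}$. A domain with very few queries can force Algorithm 1 to abstain everywhere. One may instead drop its constraint and report it as uncertified, and (6) remains valid for the other domains.

**Future work.** The main open points are sharp constants in (4), adaptation to the variance of the loss, and evaluation on the benchmarks of [1].

## Ethical Considerations

This work uses no data. The certificate bounds average provenance mismatch within a domain under the calibration distribution. It does not guarantee that any single result is correct or appropriate. Maximizing total utility may also concentrate abstention on particular routes, which should be checked before deployment.

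## Appendix A. Proof of the Floor-Free Certificate

Fix a domain and drop its index. Write $\psi=\psi_\lambda$, $\Psi=n\omega(\lambda)$ and $\hat\Psi=n\hat\omega(\lambda)$. We use two published facts.

- **Negative association [16].** If $(N_g)$ is multinomial and the functions $f_g\ge0$ are nonincreasing, then $\mathbb E\prod_gf_g(N_g)\le\prod_g\mathbb Ef_g(N_g)$.
- **Self-bounding functions [17, Theorem 6.12].** Let $F\ge0$ be a function of $n$ independent variables. Suppose there are $F_i$, not depending on the $i$th variable, with $0\le F-F_i\le1$ and $\sum_i(F-F_i)\le F$. Then $\ln\mathbb Ee^{\theta F}\le(e^\theta-1)\mathbb EF$ for all real $\theta$.

**A maximal inequality.** Fix a route $g$. For the $i$th query put $\xi_i(t)=\ell_{q_i}(t)\mathbf 1\{\hat g(q_i)=g\}$. Let $r(t)=\mathbb E\xi_i(t)$ and $S(t)=\sum_i\xi_i(t)$. For $a>0$, define

$$
Z_a=\max_t\{(1-e^{-a})\,n\,r(t)-aS(t)\}.
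$$

**Lemma 1.** *For $0<\theta\le1/2$, $\mathbb Ee^{\theta Z_a}\le e^{\theta h}$.*

*Proof.* Put $M=1$ in the monotone class and $M=m$ in the general class, so that $h=\ln(4M)$. First suppose the losses are binary. We claim that

$$
\mathbb P(Z_a\ge w)\le Me^{-w}\qquad(w>0). \tag{8}
$$

In the general class, $\mathbb Ee^{-aS(t)}\le\exp(-(1-e^{-a})nr(t))$. Markov's inequality and a union bound over $t=1,\dots,m$ give (8).

In the monotone class, discard the thresholds with $r(t)=1$, whose terms are negative almost surely. On the remaining thresholds, the processes $(1-\xi_i(t))/(1-r(t))$ are independent martingales in $t$ that start at $1$. Hence

$$
W(t)=\prod_i\Big[e^{-a}+(1-e^{-a})\frac{1-\xi_i(t)}{1-r(t)}\Big]
$$

is a nonnegative martingale with $W(0)=1$. This is the martingale of [15] with time reversed. Write $r=r(t)$ and $S=S(t)$. By convexity of $1/(1-u)$,

$$
\ln W(t)=-aS+(n-S)\int_{re^{-a}}^r\frac{du}{1-u}\ \ge\ -aS+(n-S)\frac{(1-e^{-a})r}{1-r(1+e^{-a})/2}.
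$$

Suppose the $t$th term of $Z_a$ is at least $w$. Then $S/n\le r(1-e^{-a})/a\le r(1+e^{-a})/2$. It follows that $\ln W(t)\ge-aS+(1-e^{-a})nr\ge w$. Doob's maximal inequality gives (8).

By (8), $Z_a$ is stochastically dominated by $\ln M$ plus a standard exponential variable. So $\mathbb Ee^{\theta Z_a}\le M^\theta/(1-\theta)\le(4M)^\theta$, because $1-\theta\ge4^{-\theta}$ on $[0,1/2]$.

For losses in $[0,1]$, take independent uniform variables $\zeta_i$ on $[0,1]$ and put $\xi_i'(t)=\mathbf 1\{\zeta_i<\xi_i(t)\}$. These curves are binary, have mean $r(t)$, and are monotone whenever the $\xi_i$ are. The corresponding maximum $Z_a'$ satisfies $Z_a\le\mathbb E[Z_a'\mid\xi]$. Jensen's inequality completes the proof. $\blacksquare$

**Summing over routes.** Restore the route index and put

$$
V_g=\max_t\{(1-\lambda)nr_g(t)-S_g(t)\}.
$$

**Lemma 2.** *$\mathbb E\exp\big(\lambda(\sum_gV_g-\Psi)\big)\le1$.*

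*Proof.* Routes with $Q_g=0$ have $V_g=0$ almost surely and can be ignored. Let $x=nQ_g$, so that $nr_g(t)\le x$. Since $(1-e^{-a})/a\ge1-a/2$, every $a\ge2\lambda$ satisfies $V_g\le Z_a/a+(a/2-\lambda)x$. Lemma 1 with $\theta=\lambda/a$ gives

$$
\lambda^{-1}\ln\mathbb Ee^{\lambda V_g}\le h/a+(a/2-\lambda)x .
$$

The choice $a=2\lambda$ gives the bound $h/(2\lambda)$. If $\sqrt{2hx}<h/(2\lambda)$, then $a=\sqrt{2h/x}>4\lambda$ is allowed and gives the bound $\sqrt{2hx}$. Also $V_g\le x$ always. Therefore $\mathbb Ee^{\lambda V_g}\le e^{\lambda\psi(x)}$.

Given the route assignments, the $V_g$ are independent, and the law of $V_g$ depends only on $N_g$. Adding a query to route $g$ cannot increase $V_g$. So $f_g(k)$, the expectation of $e^{\lambda V_g}$ when the route holds $k$ queries, is nonincreasing in $k$. By negative association,

$$
\mathbb Ee^{\lambda\sum_gV_g}=\mathbb E\prod_gf_g(N_g)\le\prod_g\mathbb Ee^{\lambda V_g}\le e^{\lambda\Psi}.\qquad\blacksquare
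$$

**Plugging in the observed counts.**

**Lemma 3.** *$\mathbb Ee^{(\Psi-2\hat\Psi)/5}\le1$ and $\mathbb Ee^{\hat\Psi-2\Psi}\le1$.*

*Proof.* The function $\psi$ is concave and nondecreasing, and $\psi(x)=x$ on $[0,1]$. Deleting a query on route $g$ lowers $\hat\Psi$ by $\psi(N_g)-\psi(N_g-1)$. This lies in $[0,1]$ and is at most $\psi(N_g)/N_g$. Hence $\hat\Psi$ is self-bounding.

Jensen's inequality gives $\mathbb E\hat\Psi\le\Psi$. For a lower bound, put $x=nQ_g$ and $\bar x=\max\{x,1\}$. Then

$$
\psi(N_g)\ge\psi(\bar x)\min\{1,N_g/\bar x\}\ge\psi(\bar x)\big(1-(1-1/\bar x)^{N_g}\big).
$$

Since $\mathbb E(1-1/\bar x)^{N_g}=(1-Q_g/\bar x)^n\le e^{-x/\bar x}$ and $x/\bar x\le1$,

$$
\mathbb E\psi(N_g)\ge(1-e^{-1})\,\psi(\bar x)\,x/\bar x=(1-e^{-1})\psi(x).
$$

Thus $\mathbb E\hat\Psi\ge(1-e^{-1})\Psi$. The first claim follows from the self-bounding inequality at $\theta=-2/5$, because $(1-e^{-2/5})(1-e^{-1})>1/5$. The second follows at $\theta=1$. $\blacksquare$

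**Proof of Theorem 1.** The variable $(\sum_gV_g-2\hat\Psi)/(5+1/\lambda)$ is a convex combination of $\lambda(\sum_gV_g-\Psi)$ and $(\Psi-2\hat\Psi)/5$. By Lemmas 2 and 3 and convexity, its exponential has mean at most $1$. This step needs no independence between the losses and the counts. With probability at least $1-\delta$,

$$
\sum_gV_g\le2\hat\Psi+(5+1/\lambda)\ln(1/\delta).
$$

Every policy satisfies

$$
(1-\lambda)nR(\mu)-n\hat R(\mu)=\sum_{g,t}\mu_g(t)\big[(1-\lambda)nr_g(t)-S_g(t)\big]\le\sum_gV_g .
$$

This gives (3) for one domain. A union bound over domains completes the proof. $\blacksquare$

## Appendix B. Proof of the Lower Bound

All instances below have confusion matrix $Q$ and binary loss curves. Every such curve is a $\mathrm{CSCR@}K$ curve. To see this, give the query $m$ batches of $K$ documents. Batch $t$ is admitted from threshold $t$ onward, outranks the earlier batches, and is wrong-domain exactly when $\ell_q(t)=1$.

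Write $\varepsilon_*=\min_c\varepsilon_c$. Let $s_c(\mu)=\sum_gQ_{cg}(1-\mu_g(0))$ be the fraction of domain $c$ that $\mu$ serves.

### B.1 The confidence term

Put $I_c=52n_c\alpha_c\varepsilon_c^2$. We show that

$$
I_c\ge2\quad\text{for all }c,\qquad\text{and}\qquad\sum_ce^{-9I_c}\le\gamma. \tag{9}
$$

**Instances.** Each query has a single Bernoulli loss, independent of its route and shared by all $t\ge1$. Domain $c$ is *good* if the mean is $(1-\varepsilon_c)\alpha_c$, and *bad* if it is $(1+3\varepsilon_c)\alpha_c$. A bad domain with $s_c\ge1-2\varepsilon_*$ exceeds its budget, because $(1-2\varepsilon_c)(1+3\varepsilon_c)>1$.

Let $\mathbb P_0$ be the law of the data and the procedure's randomness when all domains are good. Let $\Lambda_c$ be the bad-to-good likelihood ratio of the domain-$c$ sample. Under $\mathbb P_0$ the $\Lambda_c$ are independent with mean $1$. Both Bernoulli variances are at least $5\alpha_c/16$, and the means differ by $4\varepsilon_c\alpha_c$. So the chi-square divergence for one query is at most $52\alpha_c\varepsilon_c^2$ in either direction. Therefore

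$$
\mathbb E_0\Lambda_c^2\le e^{I_c},\qquad\mathbb E_0\Lambda_c^{-1}\le e^{I_c}.
$$

We use utilities $U=\sum_c\nu_cs_c$, where $\nu$ is a probability vector. When all domains are good, serving every query is feasible, so $\mathrm{OPT}(\boldsymbol\alpha^\varepsilon)=1$.

**One domain.** Take $U=s_c$ and $E=\{s_c(\hat\mu)\ge1-\varepsilon_*\}$. The utility guarantee gives $\mathbb P_0(E)\ge0.9$. Validity when only $c$ is bad gives $\mathbb E_0[\Lambda_c\mathbf 1_E]\le\gamma$. By Cauchy–Schwarz,

$$
0.81\le\mathbb E_0[\Lambda_c\mathbf 1_E]\ \mathbb E_0\Lambda_c^{-1}\le\gamma e^{I_c}. \tag{10}
$$

Hence $e^{-I_c}\le5\gamma/4\le1/8$, and in particular $I_c\ge2$.

**Many domains.** Let $\Gamma=\sum_ce^{-3I_c}$, and suppose for a contradiction that $\Gamma\ge6400$. Take $\nu_c=e^{-3I_c}/\Gamma$. Make each domain bad independently with probability $\beta_c=e^{-2I_c}/(5\sqrt\Gamma)$. The resulting mixture has density $D=\prod_c(1-\beta_c+\beta_c\Lambda_c)$ with respect to $\mathbb P_0$, and

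$$
\operatorname{Var}_0D\le\exp\Big(\sum_c\beta_c^2e^{I_c}\Big)-1=e^{1/25}-1<1/24 .
$$

Let $A=\{c:s_c(\hat\mu)\ge1-2\varepsilon_*\}$ and $H=\sum_ce^{-4I_c}/\Lambda_c$. Under $\mathbb P_0$:

- $\nu(A)\ge1/2$ with probability at least $9/10$, because the utility guarantee gives $\sum_c\nu_c(1-s_c(\hat\mu))\le\varepsilon_*$;
- $D\ge1/2$ with probability at least $5/6$, by Chebyshev's inequality;
- $H\le4\Gamma$ with probability at least $3/4$, because $\mathbb E_0H\le\Gamma$.

All three hold with probability at least $29/60$. On that event, Cauchy–Schwarz gives

$$
T:=\sum_{c\in A}\beta_c\Lambda_c\ge\frac{\big(\sum_{c\in A}e^{-3I_c}\big)^2}{5\sqrt\Gamma\,H}\ge\frac{\sqrt\Gamma}{80}\ge1 .
$$

A budget is exceeded whenever $A$ contains a bad domain. Under the mixture, this has probability

$$
\mathbb E_0\Big[D\Big(1-\prod_{c\in A}\frac{1-\beta_c}{1-\beta_c+\beta_c\Lambda_c}\Big)\Big]\ge\mathbb E_0\Big[\frac{DT}{1+T}\Big]\ge\frac{29}{240}>\gamma .
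$$

This contradicts validity on some component of the mixture. So $\Gamma<6400$, and

$$
\sum_ce^{-9I_c}\le\Gamma\max_ce^{-6I_c}\le6400\cdot8^{-5}\cdot\frac{5\gamma}4<\gamma .
$$

This proves (9).

### B.2 The routing term

Fix a domain and drop its index. Give all other domains zero loss. Put

$$
\phi(w)=\min\Big\{w,\ \sqrt{\frac{2hw}n},\ \frac h{2\varepsilon n}\Big\},\qquad\text{so that}\qquad\omega(\varepsilon)=\sum_g\phi(Q_g).
$$

**Blocks and options.** We form blocks $j$, each with a weight $w_j$ and $k$ options. Let $z_{ji}(\mu)$ be the probability that $\mu$ takes option $i$ of block $j$.

- *General class.* Each route is a block, $w_j$ is its mass, and $k=m$. Option $i$ is to use threshold $i$ on that route.
- *Monotone class.* Order the routes so that $Q_1\ge Q_2\ge\cdots$. Block $j$ consists of routes $2j-1$ and $2j$, with $w_j=Q_{2j}$ and $k=2$. Option $i$ is to use a threshold $t\ge2$ on the $i$th route of the pair.

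Discard blocks of weight zero, and let $\bar z_j=k^{-1}\sum_iz_{ji}$. In both classes,

$$
h\le3\ln k,\qquad\sum_i(z_{ji}-\bar z_j)^2\le1-\frac1k,\qquad z_{ji}-\bar z_j\ge-\Big(1-\frac1k\Big). \tag{11}
$$

By convexity, the last two inequalities need only be checked on deterministic policies, where they are immediate.

We claim that

$$
\sum_j\phi(w_j)<55296\,\varepsilon\alpha. \tag{12}
$$

Suppose not. Then there is $\eta\le1/1728$ for which $d_j=\eta\phi(w_j)$ satisfies $\sum_jd_j=32\varepsilon\alpha$. Put $v_j=54nd_j^2/h$. The three branches of $\phi$ give, respectively,

$$
d_j\le\eta w_j,\qquad v_j\le108\eta^2w_j,\qquad v_j\le27\eta d_j/\varepsilon .
$$

Hence $v_j+d_j\le w_j/4$ and $\sum_jv_j\le\alpha/2$. Set $b=(1-\varepsilon)\alpha-\sum_jv_j$, which lies in $[0,1/2]$.

**Instances.** Draw hidden indices $\sigma_j$ independently and uniformly from $\{1,\dots,k\}$. Put $r_{ji}=v_j+d_j\mathbf 1\{i\ne\sigma_j\}$. Independently of its route, a query has one of three types:

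- With probability $b$, its loss is $1$ at every $t\ge1$.
- With probability $1/2-b$, its loss is always $0$.
- With probability $1/2$, it is *active*.

An active query on route $g$ carries an independent $\mathrm{Bernoulli}(2r_{ji}/Q_g)$ bit for each option $(j,i)$ on that route. Its loss is the bit of the option taken, or $0$ if none is taken. All Bernoulli parameters are at most $1/2$, and the curves are nondecreasing in the monotone class. We may reveal the types to the procedure, since it is free to ignore them.

The risk is

$$
R_\sigma(\mu)=b\,s(\mu)+\sum_{j,i}z_{ji}(\mu)\,r_{ji}.
$$

Take the utility $U(\mu)=\mathbb E_\sigma R_\sigma(\mu)$. It has the required form and does not depend on $\sigma$. With $\Delta=(1-1/k)\sum_jd_j\ge16\varepsilon\alpha$, define

$$
Y=\frac{U(\hat\mu)-R_\sigma(\hat\mu)}\Delta=\frac1\Delta\sum_jd_j\big(z_{j\sigma_j}(\hat\mu)-\bar z_j(\hat\mu)\big).
$$

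By (11), $Y\ge-1$.

**The guarantees force $Y$ to be large.** Consider the deterministic policy that serves every query and takes exactly option $\sigma_j$ in each block. In the monotone class it uses $t=1$ on all other routes. Its risk is $(1-\varepsilon)\alpha$ and its utility is $(1-\varepsilon)\alpha+\Delta$. So with probability at least $8/10$, we have both $R_\sigma(\hat\mu)\le\alpha$ and

$$
U(\hat\mu)\ge(1-\varepsilon)\big[(1-\varepsilon)\alpha+\Delta\big]\ge\alpha-2\varepsilon\alpha+\tfrac78\Delta\ge\alpha+\tfrac34\Delta .
$$

Therefore $\mathbb EY\ge0.8\cdot0.75-0.2=0.4$.

**The data force $Y$ to be small.** Fix a block $j$ and the hidden indices of the other blocks. Let $\mathbb P_i$ be the law when $\sigma_j=i$. Let $\mathbb P_\circ$ be the law in which every option of block $j$ has $r_{ji}=v_j+d_j$, and put $\Lambda_i=d\mathbb P_i/d\mathbb P_\circ$.

For one query, the two laws differ in a single bit, which is present with probability $Q_g/2$. With $p=2(v_j+d_j)/Q_g\le1/2$, their chi-square divergence is

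$$
\frac{Q_g}2\cdot\frac{(2d_j/Q_g)^2}{p(1-p)}\le\frac{2d_j^2}{v_j}=\frac h{27n}.
$$

Hence $\mathbb E_\circ(\Lambda_i-1)^2\le e^{h/27}-1\le k^{1/9}-1\le(k-1)/9$. Using $\sum_i(z_{ji}-\bar z_j)=0$, then Cauchy–Schwarz and (11),

$$
\frac1k\sum_i\mathbb E_i[z_{ji}-\bar z_j]
=\frac1k\,\mathbb E_\circ\sum_i(\Lambda_i-1)(z_{ji}-\bar z_j)
\le\frac1k\sqrt{\frac{k(k-1)}9\Big(1-\frac1k\Big)}
=\frac13\Big(1-\frac1k\Big).
$$

Averaging over the other hidden indices and summing over blocks gives $\mathbb EY\le1/3$. This contradicts $\mathbb EY\ge0.4$ and proves (12).

### B.3 Proof of Theorem 2

In the general class, $\omega(\varepsilon)=\sum_j\phi(w_j)$. In the monotone class, the ordering of the routes gives $\omega(\varepsilon)\le\phi(Q_1)+2\sum_j\phi(w_j)$, and $\phi(Q_1)\le1/(\varepsilon n)\le26\varepsilon\alpha$ by (9). In both classes, (12) yields

$$
\omega_c(\varepsilon_c)\le110618\,\varepsilon_c\alpha_c\qquad\text{for every }c.
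$$

Take $\gamma_c=e^{-9I_c}$, which is an allocation by (9). Then $\ln(1/\gamma_c)/(\varepsilon_cn_c)=468\,\varepsilon_c\alpha_c$. The two terms sum to less than $10^6\varepsilon_c\alpha_c$, which is (4) with $\kappa=10^{-6}$. $\blacksquare$
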